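# On the Tractability of Linear Quadratic Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which local information structures make linear quadratic (LQ) potential games with decoupled dynamics tractable. For every finite-horizon linear plant and linear information structure, one rank condition, called flatness, decides the matter. If it holds, all Nash equilibria generate the same trajectories, the potential can be minimized to any accuracy in polynomial time, and an independent policy gradient method converges linearly. If it fails, even approximating the minimum potential of a network of such agents is NP-hard. If it fails in the presence of sensor or actuator noise, finding any approximate equilibrium is PLS-complete. Memoryless local state feedback is flat exactly when there is no process noise and $[A\ B]$ has full row rank. This settles the uniqueness and computation questions of Hosseinirad, Salizzoni, Alian Porzani and Kamgarpour for such plants, although quadratic invariance fails. Arbitrarily small independent noise makes their game PLS-complete, already with scalar states and two stages. Under sensor noise, flatness coincides with quadratic invariance. That condition is therefore necessary for polynomial-time synthesis in these networks unless P = NP.

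## 1 Introduction

Networks of vehicles, storage units or firms often consist of agents that control their own dynamics and interact only through their objectives. Linear quadratic (LQ) models are the standard test of whether such agents can compute or learn good policies. Policy gradient solves the single-agent regulator problem [7], but it can fail in general-sum LQ games [13]. This has directed attention to games that admit a potential function [14].

Hosseinirad, Salizzoni, Alian Porzani and Kamgarpour [10] identified a large class of LQ potential games, with decoupled dynamics and memoryless local state feedback. They observed that correlated initial states obstruct dynamic programming and that the information structure is not quadratically invariant. They left open whether the equilibrium is unique, how to compute it, and what happens under other information structures. Plank and Zhang [16] have since proved linear convergence of independent policy gradient in a continuous-time variant. Their result uses affine policies and independent initial states and noises.

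In decentralized control, the main sufficient conditions for tractability are partial nestedness [9] and quadratic invariance [18]. The latter also gives convergence of gradient methods [8]. Lessard and Lall [12] proved that quadratic invariance is necessary for convexity of the achievable closed-loop maps. Their proof needs invertibility assumptions that fail for noise-free state feedback. Moreover, nonconvexity does not by itself exclude an efficient algorithm.

Hardness results are known for discrete team problems [15], for stabilization by static output feedback [1, 3], and for finite potential games [6]. They exhibit hard instances within a broad class. They do not tell whether networks built from a given plant and a given information structure are tractable. We answer that question for every plant and structure, in the spirit of Schaefer's dichotomy for satisfiability [19].

### 1.1 Contributions

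- We prove that minimizing the potential takes polynomial time for flat agents and is NP-hard for all others. For non-flat agents with sensor or actuator noise, computing any approximate equilibrium is PLS-complete (Theorem 4).
- We evaluate flatness for memoryless state feedback and for sparse output feedback. In the second case it is exactly quadratic invariance (Proposition 6).
- For flat agents, we characterize all equilibria and give an independent learning rule with a global linear rate (Theorems 7 and 9). We also show that an exact equilibrium need not exist and that ordinary policy gradient can diverge (Example 3).
- We show that the model of [10] becomes PLS-complete under independent noise of any positive variance (Corollary 14).

Section 2 defines the games. Section 3 introduces flatness and states the dichotomy. Sections 4 and 5 prove its two sides, and Section 6 concludes.

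### 1.2 Notations

We write $[N]=\{1,\dots,N\}$. The row space and pseudoinverse of a matrix $Y$ are $\operatorname{row}Y$ and $Y^\dagger$. The norm $\|\cdot\|$ is the Frobenius norm, and $\overline{\mathcal S}$ is the closure of $\mathcal S$. For a space $L$ of row vectors, $Lv=0$ means $qv=0$ for all $q\in L$. Superscripts denote agents and are dropped when one agent is considered. Second moments are not centered.

## 2 Linear quadratic game setup

### 2.1 Linear quadratic games with local information

Agent $i\in[N]$ has a random vector $\xi^i\in\mathbb R^p$ with $\Sigma^i=\mathbb E[\xi^i(\xi^i)^T]\succ0$. It contains the agent's initial condition and noises, and the vectors of different agents may be correlated. The dynamics are
$$x^i_0=W_0\xi^i,\qquad x^i_{t+1}=A_tx^i_t+B_tu^i_t+W_{t+1}\xi^i,\qquad 0\le t<t_f. \tag{1}$$
List the scalar components of $u^i_0,\dots,u^i_{t_f-1}$ chronologically as $a^i_1,\dots,a^i_m$. As in [9], each is a linear function of an observation vector:
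$$a^i_k=K^i_ky^i_k,\qquad y^i_k=H_k\xi^i+\sum_{l<k}D_{kl}\,a^i_l. \tag{2}$$
Here $D_{kl}$ is a column vector. The agent's decision variable is the list of unconstrained row vectors $K^i=(K^i_1,\dots,K^i_m)$. The form (2) covers state feedback, output feedback, delays and limited memory.

The horizon and the matrices $A_t,B_t,W_t,H_k,D_{kl}$ form the agent's *type*. We take them to be rational.

With $x_t$ and $u_t$ the joint state and action, the loss of agent $i$ is
$$J^i(K)=\mathbb E\Big[\sum_{t=0}^{t_f}(x_t-d_t)^TQ^i_t(x_t-d_t)+\sum_{t=0}^{t_f-1}(u_t-r_t)^TR^i_t(u_t-r_t)\Big]. \tag{3}$$
The weights are symmetric, and the references $d_t,r_t$ are square-integrable random vectors. In [10], $d_t$ is deterministic and $r_t=0$.

**Example 1 (memoryless state feedback).** Let $\xi=(x_0,w_0,\dots,w_{t_f-1})$ and $x_{t+1}=Ax_t+Bu_t+Ww_t$, with $x_t\in\mathbb R^n$. Every action at time $t$ observes $x_t$. This is the decoupled information structure of [10].

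**Example 2 (sparse output feedback with sensor noise).** Stack all measurements of an agent as $z=P\xi+Ga$. The map $G$ is strictly causal, and $P$ has full row rank, as it does when every measurement has its own noise. Action $k$ reads a set $I_k$ of measurements taken no later than its own time. Thus $H_k$ and $D_{kl}$ consist of the rows $I_k$ of $P$ and of the $l$th column of $G$. Such an agent may itself be a decentralized controller.

### 2.2 Nash equilibria and computational problems

We impose the conditions $(Q^i_t)_{ij}=(Q^j_t)_{ij}$ and $(R^i_t)_{ij}=(R^j_t)_{ij}$ of [10], where subscripts denote agent blocks. Let $Q_t$ and $R_t$ have $ij$ blocks $(Q^i_t)_{ij}$ and $(R^i_t)_{ij}$, and let $\Pi$ be (3) with these weights. Then $J^i-\Pi$ does not depend on $K^i$, so $\Pi$ is a potential. We assume throughout that $Q_t\succeq0$ and $R_t\succ0$. Every such pair arises from a game, for instance by taking $J^i=\Pi$.

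**Definition 1.** A profile $K$ is an *$\varepsilon$-Nash equilibrium* ($\varepsilon$-NE) if $J^i(K)\le J^i(\tilde K^i,K^{-i})+\varepsilon$ for all $i$ and $\tilde K^i$. It is an NE if $\varepsilon=0$.

Fix a type $\tau$. An instance specifies $N$ agents of this type, the weights, the joint second moments of the $\xi^i$ and the references, and $\varepsilon>0$. All numbers are rational and written in binary. We study two problems.

- $\mathrm{NASH}(\tau)$: find an $\varepsilon$-NE.
- $\mathrm{OPT}(\tau)$: find $K$ with $\Pi(K)\le\inf\Pi+\varepsilon$.

The second is the structured optimal control problem associated with the game. Each of its solutions also solves the first.

## 3 Flat information structures

### 3.1 A necessary and sufficient condition for tractability

Under (2), an agent's actions are $a=U\xi$ for a *response matrix* $U\in\mathbb R^{m\times p}$. Its rows satisfy
$$U_k=K_kY_k(U),\qquad Y_k(U):=H_k+\sum_{l<k}D_{kl}U_l. \tag{4}$$
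This recursion defines a polynomial map $U=h(K)$, whose image we denote by $\mathcal S$. Thus $U\in\mathcal S$ if and only if $U_k\in\operatorname{row}Y_k(U)$ for all $k$. In that case, gains producing $U$ are
$$K_k=U_kY_k(U)^\dagger. \tag{5}$$
Working with responses is classical [9, 18, 21]. The relevant object here will be the closure of $\mathcal S$, since $\mathcal S$ need be neither closed nor convex even in tractable cases.

Define recursively
$$L_k=\operatorname{row}H_k+\sum_{l<k:\,D_{kl}\ne0}L_l,\qquad \mathcal L=L_1\times\dots\times L_m.$$
The space $L_k$ describes everything that can reach observation $k$, directly or through earlier actions. We have $\mathcal S\subseteq\mathcal L$, and $\operatorname{row}Y_k(U)\subseteq L_k$ for $U\in\mathcal L$.

**Definition 2.** A response $U\in\mathcal L$ is *regular* if $\operatorname{rank}Y_k(U)=\dim L_k$ for all $k$. A type is *flat* if it has a regular response.

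Flatness asks for just one policy under which no information is lost on its way to an observation. The next definition says that the effect of an action can be imitated by noise that this action does not see.

**Definition 3.** A type is *masked* if for all $l<k$ and $U\in\mathcal L$ there is $v\in\mathbb R^p$ with $L_lv=0$ and $Y_k(U)v=D_{kl}$.

**Theorem 4.** *Let $\tau$ be any type.*

*(a) If $\tau$ is flat, $\mathrm{OPT}(\tau)$ and $\mathrm{NASH}(\tau)$ are solvable in polynomial time. All NE of a game generate the same trajectories almost surely.*

*(b) If $\tau$ is not flat, there is $\theta>0$ such that $\mathrm{OPT}(\tau)$ is NP-hard even for $\varepsilon=\theta N$.*

*(c) If $\tau$ is masked and not flat, $\mathrm{NASH}(\tau)$ is PLS-complete.*

Here PLS is the class of polynomial local search problems [11]. Part (a) is proved in Section 4, and parts (b) and (c) in Section 5. Both sides start from the following lemma.

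**Lemma 5.** *(a) For a flat type, the regular responses are dense in $\mathcal L$ and belong to $\mathcal S$. A line in $\mathcal L$ through a regular response contains at most $mp$ nonregular ones. If $h(K)$ is regular, the derivative $h'(K)$ maps onto $\mathcal L$.*

*(b) For a type that is not flat, $\overline{\mathcal S}$ is not convex.*

**Proof.** (a) At a given regular response, choose a nonzero minor of order $\dim L_k$ in each $Y_k$. Their product is a nonzero polynomial on $\mathcal L$ of degree at most $mp$, and every point where it does not vanish is regular. This proves density and the claim on lines.

At a regular response, $\operatorname{row}Y_k(U)=L_k$ for all $k$, so $U\in\mathcal S$. Varying $K_k$ leaves the earlier rows of $U$ unchanged and moves $U_k$ in any direction of $L_k$. Hence $h'(K)$ is block triangular with surjective diagonal blocks.

(b) If each of the $m$ rank conditions held somewhere in $\mathcal L$, a product of minors would show that they hold simultaneously somewhere. So there is a first index $k$, called the *critical index*, with
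$$\rho:=\max_{U\in\mathcal L}\operatorname{rank}Y_k(U)<\dim L_k.$$
Part (a) applies to the first $k-1$ actions. By continuity,
$$(U_1,\dots,U_{k-1},\,cY_k(U),\,0,\dots,0)\in\overline{\mathcal S} \tag{6}$$
for every $U\in\mathcal L$ and every row vector $c$.

Let $\mathcal P$ be the projection of $\overline{\mathcal S}$ on the first $k$ rows. It contains $0$. By (6) with $c=0$, it contains $L_1\times\dots\times L_{k-1}\times\{0\}$. The vectors $cY_k(U)$ span $L_k$, so $\mathcal P$ spans $L_1\times\dots\times L_k$. If $\overline{\mathcal S}$ were convex, $\mathcal P$ would therefore have interior points in this space.

However, every point of $\mathcal P$ satisfies
$$\operatorname{rank}\begin{bmatrix}Y_k(U)\\U_k\end{bmatrix}\le\rho.$$
This algebraic condition fails when $Y_k(U)$ has rank $\rho$ and $U_k\in L_k\setminus\operatorname{row}Y_k(U)$. It thus defines a set with empty interior, a contradiction. ∎

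The proof also shows that flatness can be tested by evaluating the ranks at a random point of $\mathcal L$.

### 3.2 State feedback and quadratic invariance

**Proposition 6.** *(a) In Example 1, let $B\neq0$ and $t_f\ge2$. The type is flat if and only if $W=0$ and $\operatorname{rank}[A\ B]=n$. It is masked if $\operatorname{range}B\subseteq\operatorname{range}W$.*

*(b) In Example 2, the type is always masked. It is flat if and only if $I_l\subseteq I_k$ whenever $D_{kl}\ne0$.*

The condition in (b) is partial nestedness, which is the form quadratic invariance takes for sparsity constraints [18]. By Theorem 4, every such pattern that violates it generates NP-hard synthesis problems and PLS-complete games.

**Proof.** (a) Suppose $W=0$ and $\operatorname{rank}[A\ B]=n$. Choose a matrix $\bar K$ that vanishes on a complement of $\ker A$, and such that $B\bar K$ maps $\ker A$ onto a complement of $\operatorname{range}A$. Then $A+B\bar K$ is invertible. Under $u_t=\bar Kx_t$, every state determines $x_0$. Since each $L_k$ involves only $x_0$, the response is regular.

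Conversely, let $k$ be an action at time $1$. Since $B\ne0$, we have $\dim L_k=n+\operatorname{rank}W$. The matrix $Y_k(U)$ has $n$ rows and the form $[A+B\bar K\ \ W\ \ 0]$. Regularity thus forces $W=0$ and $\operatorname{rank}[A\ B]=n$.

For masking, let action $l$ occur at time $t$, with input column $b$. Construct $v=(x_0,w_0,\dots)$ as follows. Set $x_0=0$ and $w_s=0$ for $s<t$, and choose $w_t$ with $Ww_t=b$. For $s>t$, choose $w_s$ recursively with $Ww_s=-Bu_s$, where $u_s$ is the action prescribed by $Uv$. This is possible because $u_s$ involves only $x_0,w_0,\dots,w_{s-1}$. Then $L_lv=0$. The resulting state is $0$ up to time $t$ and $A^{s-t-1}b$ at time $s>t$. Hence $Y_k(U)v=D_{kl}$ for all $k>l$.

(b) The matrix $Y_k$ has $|I_k|$ rows, and $\operatorname{row}H_k\subseteq L_k$ already has dimension $|I_k|$. So flatness implies $L_k=\operatorname{row}H_k$ for all $k$. Conversely, these equalities make $U=0$ regular. As the rows of $P$ are independent, they are equivalent to the stated inclusions.

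For masking, write $U\in\mathcal L$ as $\Theta P$ with $\Theta$ causal. Let $G_l$ be the $l$th column of $G$, and choose $v$ with $Pv=(I+G\Theta)^{-1}G_l$. By causality, $Pv$ vanishes on all measurements taken no later than action $l$, so $L_lv=0$. Finally, $Y_k(U)v$ consists of the rows $I_k$ of $(I+G\Theta)Pv=G_l$, and so equals $D_{kl}$. ∎

The sufficiency argument in (a) also applies to a degenerate initial state $x_0=W_0\xi$. The noise-free agents of [10] are therefore flat for every initial distribution, provided $\operatorname{rank}[A\ B]=n$. This holds whenever $(A,B)$ is controllable or $A$ is invertible.

## 4 Properties of games with flat agents

The arguments of this section apply unchanged when agents have different flat types.

### 4.1 Existence, uniqueness and computation of Nash equilibria

For $U=(U^1,\dots,U^N)\in\mathcal L^N$, let $F(U)$ be the value of the potential under the actions $a^i=U^i\xi^i$. Then $\Pi(K)=F(h(K^1),\dots,h(K^N))$.

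The function $F$ is quadratic. Its quadratic part is at least
$$\min_t\lambda_{\min}(R_t)\sum_i\operatorname{tr}\big(U^i\Sigma^i(U^i)^T\big).$$
So its Hessian has eigenvalues in an interval $[\mu,\beta]$ with $\mu>0$. The unique minimizer $U^*$ of $F$ on $\mathcal L^N$ solves a linear system.

**Theorem 7.** *Let the agents be flat.*

*(a) A profile $K$ is an NE if and only if $h(K^i)=U^{*i}$ for all $i$. In particular, an NE exists if and only if $U^{*i}_k\in\operatorname{row}Y_k(U^{*i})$ for all $i,k$.*

*(b) Every stationary point of $\Pi$ with regular responses is an NE.*

*(c) Every $\varepsilon$-NE satisfies $\Pi(K)-\inf\Pi\le N\beta\varepsilon/\mu$.*

*(d) In polynomial time one can decide whether an NE exists, compute one if so, and solve $\mathrm{OPT}$ in either case.*

**Proof.** By Lemma 5, an agent's infimum over gains equals its infimum over $\mathcal L$, and $\inf\Pi=F(U^*)$.

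(a) A profile is an NE exactly when each $U^i$ minimizes the convex function $F(\cdot,U^{-i})$ on $\mathcal L$. This means $\nabla_iF(U)=0$ for all $i$, that is, $U=U^*$.

(b) By the chain rule,
$$\nabla_{K^i}J^i=\nabla_{K^i}\Pi=h'(K^i)^T\nabla_iF. \tag{7}$$
At a regular response, the adjoint $h'(K^i)^T$ is injective on $\mathcal L$. Hence $\nabla F=0$.

(c) Moving to $U^i-\nabla_iF/\beta$ gains at least $\|\nabla_iF\|^2/(2\beta)$. At an $\varepsilon$-NE we therefore have $\|\nabla F\|^2\le2N\beta\varepsilon$. Now use $F-F(U^*)\le\|\nabla F\|^2/(2\mu)$.

(d) Compute $U^*$, test the condition in (a), and apply (5) if it holds. For $\mathrm{OPT}$, fix a profile $U^\circ$ of regular responses and set $U(\alpha)=U^*+\alpha(U^\circ-U^*)$. Then
$$F(U(\alpha))-F(U^*)=\alpha^2\big(F(U^\circ)-F(U^*)\big).$$
Take $Nmp+1$ distinct rationals $\alpha$ of polynomial length for which this is at most $\varepsilon$. By Lemma 5, one of them makes every response regular, and (5) gives the gains. ∎

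This proves Theorem 4(a). Given a regular response, the running time is also polynomial in the horizon and the dimensions. For Example 1, Proposition 6 supplies one.

**Remark 8.** Consider the noise-free model of [10], with $\xi^i=x_0^i$. The matrix $U^*$ is a rational function of the data. It is regular when $Q_t=0$ and all the agents' matrices $A$ are invertible, since then $U^*=0$. So, outside a proper algebraic set of data, $U^*$ is regular and there is exactly one equilibrium profile of gains.

Part (b) also resolves the difficulty raised in the simulations of [10]. A stationary point whose closed-loop matrices are invertible is an NE, and no search over deviations is needed.

### 4.2 Convergence of policy gradient to a Nash equilibrium

The nonregular responses form a null set, but they affect both existence and learning.

**Example 3.** Take one agent with $x_0=1$, $x_{t+1}=u_t=K_tx_t$, $t_f=2$, and all weights equal to $1/2$. Up to a constant,
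$$\Pi=(K_0-d_1/2)^2+(K_0K_1-d_2/2)^2.$$
For $(d_1,d_2)=(0,2)$, the infimum is not attained and no NE exists. The existence statement in [10, Section 4.1], which relies on coercivity in the gains, thus needs the condition of Theorem 7(a).

For $(d_1,d_2)=(-2,2)$, the unique NE is $(-1,-1)$, where $\Pi=0$. On the line $K_0=0$ we have $\Pi=2$. Gradient flow therefore never leaves the nonempty open set $\{K_0>0,\ \Pi<2\}$. This set contains no stationary point, and $\Pi>1$ on it. The flow is unbounded, and the gain from deviating stays above $1$.

The remedy is to take the step in response space. From its own policy gradient, agent $i$ finds the unique $\Gamma^i\in\mathcal L$ satisfying the first equation below, and then updates its gains:
$$h'(K^i)^T\Gamma^i=\nabla_{K^i}J^i(K),\qquad \hat U^i=h(K^i)-\eta^i\Gamma^i,\qquad K^i_k\leftarrow\hat U^i_kY_k(\hat U^i)^\dagger. \tag{8}$$
Apart from that gradient, the agent needs only its own type. It chooses $\eta^i$ so that $\hat U^i$ is regular. By Lemma 5 this excludes at most $mp$ values, so a step drawn from a density works almost surely.

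**Theorem 9.** *Let flat agents start from gains with regular responses, as almost all gains have. Let them apply (8) simultaneously, with steps in $[\eta_0,1/\beta]$ for some $\eta_0>0$. Then the iterates satisfy*
$$\Pi(K(\ell))-\inf\Pi\le\varepsilon_\ell:=(1-\mu\eta_0)^\ell\big(\Pi(K(0))-\inf\Pi\big).$$
*In particular, $K(\ell)$ is an $\varepsilon_\ell$-NE. If every $U^{*i}$ is regular, $K(\ell)$ converges to an NE.*

**Proof.** The polynomial in the proof of Lemma 5(a) remains nonzero after composition with $h$, so almost all gains have regular responses. By (7), $\Gamma^i=\nabla_iF$. By (5), the new gains have response $\hat U^i$. Hence
$$F(\hat U)\le F(U)-\sum_i\Big(\eta^i-\frac{\beta(\eta^i)^2}{2}\Big)\|\nabla_iF\|^2\le F(U)-\mu\eta_0\big(F(U)-F(U^*)\big).$$
This gives the rate, and strong convexity gives $U(\ell)\to U^*$. Near a regular response the ranks of the $Y_k$ are constant, so (5) is continuous there. ∎

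## 5 Hardness for all other agents

A non-flat agent can be given a convex quadratic loss with two separated optimal responses, and can thus store a bit. We couple these bits along the edges of a graph. The following lemma lists the potentials available for this purpose.

**Lemma 10.** *Let $\Sigma\succ0$ and $\gamma\gamma^T\preceq\Sigma$. Fix $l\in[m]$, weights $\lambda_k>0$, and symmetric coefficients $c_{ij}$ with $\sum_{j\ne i}|c_{ij}|<2\lambda_l$ for all $i$. For any matrices $C^i$, the function*
$$\sum_{i,k}\lambda_kU^i_k\Sigma(U^i_k)^T+\sum_{i<j}c_{ij}(U^i_l\gamma)(U^j_l\gamma)-2\sum_i\operatorname{tr}\big((C^i)^TU^i\big)$$
*is, up to a constant, the potential of a game. For rational data the game is computable in polynomial time.*

**Proof.** Take independent $\xi^i$ with mean $\gamma$ and covariance $\Sigma-\gamma\gamma^T$, and set $Q_t=0$. Stack all actions in a vector $a$. The first two sums equal $\mathbb E[a^TRa]$, where $R$ has diagonal entries $\lambda_k$ and the entry $c_{ij}/2$ between $a^i_l$ and $a^j_l$. This matrix couples only simultaneous actions, and it is positive definite by diagonal dominance. The reference $r=R^{-1}(C^i\Sigma^{-1}\xi^i)_{i\in[N]}$ produces the last sum. ∎

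### 5.1 Minimizing the potential

We use two known results. The Bunt–Motzkin theorem states that a closed subset of Euclidean space is convex if every point has a unique nearest point in it [5]. Also, there is a rational $\theta>0$ such that approximating the size of a maximum cut of an $N$-vertex cubic graph within $\theta N$ is NP-hard [2].

**Proof of Theorem 4(b).** By Lemma 5(b) and the Bunt–Motzkin theorem, some $V\in\mathbb R^{m\times p}$ has at least two nearest points in $\overline{\mathcal S}$. Let $\mathcal M$ be the compact set of all of them. Some entry $U_{lc}$ is not constant on $\mathcal M$. Define
$$e(U)=\|U-V\|^2-\operatorname{dist}(V,\overline{\mathcal S})^2,\qquad s(U)=\alpha U_{lc}+\alpha',$$
with $\alpha,\alpha'$ chosen so that $\min_{\mathcal M}s=-1$ and $\max_{\mathcal M}s=1$. Put $\Delta=\max(|s|-1,0)$.

Choose $\theta'>0$ with $\theta'(1+\|U\|^2)<\theta$ on $\mathcal M$. For a sufficiently large integer $\Lambda>3\alpha^2$,
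$$\Lambda e(U)+\theta\ \ge\ 3\Delta+\tfrac32\Delta^2+\theta'(1+\|U\|^2)\qquad\text{on }\overline{\mathcal S}. \tag{9}$$
Indeed, the right side is below $\theta$ in a neighborhood of $\mathcal M$. On the rest of $\overline{\mathcal S}$, the function $e$ is at least a positive multiple of $1+\|U\|^2$.

Given a cubic graph with edge set $E$, write $s_i=s(U^i)$ and set
$$\Phi=\Lambda\sum_ie(U^i)+\sum_{\{i,j\}\in E}s_is_j.$$
Replace $V,\alpha,\alpha'$ and the constant in $e$ by nearby rationals. We take them so close that, for every cubic graph, the resulting function $\tilde\Phi$ satisfies
$$|\tilde\Phi-\Phi|\le\theta'\sum_i(1+\|U^i\|^2).$$
All these constants depend only on the type. Apply Lemma 10 with $\Sigma=I$ and $\gamma$ the $c$th unit vector. It shows that $\tilde\Phi$ is the potential of a game, up to a known constant.

Let $\mathrm{MC}$ be the size of a maximum cut. A multiaffine function on a cube attains its minimum at a vertex, so
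$$\Phi^*:=\min_{\bar s\in[-1,1]^N}\sum_{\{i,j\}\in E}\bar s_i\bar s_j=|E|-2\,\mathrm{MC}.$$
Choosing $U^i\in\mathcal M$ with $s_i=\pm1$ gives $\inf\tilde\Phi\le\Phi^*+\theta N$.

For the lower bound, let $\bar s_i$ be the projection of $s_i$ on $[-1,1]$. Then
$$s_is_j\ge\bar s_i\bar s_j-\Delta_i-\Delta_j-\tfrac12(\Delta_i^2+\Delta_j^2).$$
Summing over the edges and using (9) gives $\tilde\Phi\ge\Phi^*-\theta N$ on $\overline{\mathcal S}^N$. Evaluating $\tilde\Phi$ at a solution of $\mathrm{OPT}(\tau)$ with $\varepsilon=\theta N$ therefore determines $\mathrm{MC}$ within $\theta N$. ∎

**Remark 11.** Consider the uncoupled potential $\sum_ie(U^i)$. For every $\varepsilon>0$ it has $2^N$ $\varepsilon$-NE whose responses stay a fixed distance apart. Together with Theorem 7(c), this gives a second characterization of flatness: in every game, the responses of the $\varepsilon$-NE shrink to a single point as $\varepsilon\to0$.

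### 5.2 Computing any Nash equilibrium

In Local Max-Cut, one is given symmetric nonnegative integer edge weights $\omega_{ij}$, with $\omega_{ii}=0$. The task is to find a cut that cannot be improved by moving one vertex. This problem is PLS-complete [20]. Put
$$\Omega=\max\Big(1,\ \max_i\sum_j\omega_{ij}\Big),\qquad \kappa=\frac1{100\,\Omega^2}.$$
We now need a loss with exactly two wells, because intermediate values of $s$ could support equilibria that do not represent cuts.

**Lemma 12.** *Suppose that, up to a constant,*
$$\Pi=\sum_ie(K^i)+\kappa\sum_{i<j}\omega_{ij}s(K^i)s(K^j), \tag{10}$$
*where the functions $e$ and $s$ have the following properties.*

*(i) $e\ge(|s|-1)^2-\kappa/2$ for all gains.*

*(ii) For each sign, there is a sequence of gains along which $s\to\pm1$ and $\limsup e\le0$.*

*Then, at every $(\kappa/2)$-NE, the signs of the $s(K^i)$ define a locally maximal cut.*

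**Proof.** Write $s_i=s(K^i)$, $\varphi_i=\sum_j\omega_{ij}s_j$ and $\Delta_i=\big||s_i|-1\big|$. The deviations in (ii) give $e(K^i)+\kappa\varphi_is_i\le-\kappa|\varphi_i|+\kappa/2$. With (i), we obtain
$$\Delta_i^2+\kappa(\varphi_is_i+|\varphi_i|)\le\kappa. \tag{11}$$
Let $\Delta=\max_i\Delta_i$. We have $\varphi_is_i+|\varphi_i|\ge-|\varphi_i|\Delta_i$ and $|\varphi_i|\le\Omega(1+\Delta)$. Hence
$$\Delta^2-\kappa\Omega\Delta(1+\Delta)\le\kappa.$$
For $\Delta\ge1/(4\Omega)$, the left side would be at least $\Delta(0.99\Delta-0.01/\Omega)>5\kappa$. So $\Delta<1/(4\Omega)$.

Let $\bar s_i=\operatorname{sign}s_i$. If moving vertex $i$ improves the cut, then $\bar s_i\sum_j\omega_{ij}\bar s_j\ge1$, and so $\bar s_i\varphi_i>3/4$. This gives
$$\varphi_is_i+|\varphi_i|=|\varphi_i|(1+|s_i|)>21/16,$$
which contradicts (11). ∎

We will find the following double well inside every masked non-flat type:
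$$s^2+\frac4{1+s^2}-3=\frac{(s^2-1)^2}{1+s^2}\ \ge\ (|s|-1)^2. \tag{12}$$
An earlier action pays $s^2$ to send a signal through noise, and a later action pays for its error in decoding it. Either sign of the signal serves equally well. A similar trade-off appears in Witsenhausen's analysis of affine policies [22].

**Proof of Theorem 4(c).** Membership in PLS is shown in Appendix A. We prove hardness in three steps.

*Step 1: a signal and a noise direction.* Let $k$ be the critical index. Choose a rational $U^\circ\in\mathcal L$ such that $Y^\circ=Y_k(U^\circ)$ has the maximal rank $\rho$.

There is $l<k$ with $D:=D_{kl}\ne0$ and $L_l\not\subseteq\operatorname{row}Y^\circ$. Otherwise (4) would also give $\operatorname{row}H_k\subseteq\operatorname{row}Y^\circ$, and then $L_k=\operatorname{row}Y^\circ$. Choose a rational $g\in L_l\setminus\operatorname{row}Y^\circ$. By masking, there is $v$ with $L_lv=0$ and $Y^\circ v=D$. These equations are rational, so we may take $v$ rational.

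Let $\mathcal N=\{cY^\circ:cD=0\}$, and let $f=c_0Y^\circ$ for a rational $c_0$ with $c_0D=1$. Then $\mathcal Nv=0$ and $fv=1$. For every $q\in L_l$,
$$\operatorname{row}(Y^\circ+Dq)=\mathcal N\oplus\operatorname{span}(f+q). \tag{13}$$
The sum is direct because $(f+q)v=1$. In particular, its dimension is $\rho$ for every such $q$.

Extend $g$ and a basis of $\mathcal N$ to a rational basis of the hyperplane $\{q:qv=0\}$, and add $f$. Declare this basis orthonormal. This defines an inner product $\langle q,q'\rangle=q\Sigma q'^T$ with a rational $\Sigma\succ0$, whose norm we denote by $|\cdot|$.

Let $q\in L_l$ and $s=\langle q,g\rangle$. Orthogonal projection onto $\operatorname{span}(f,g)$ fixes $g$ and maps the space (13) to $\operatorname{span}(f+sg)$. Therefore
$$\operatorname{dist}\big(g,\operatorname{row}(Y^\circ+Dq)\big)^2\ge\frac1{1+s^2}. \tag{14}$$

*Step 2: the local loss.* For $U\in\mathcal L$, put
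$$q=U_l-U_l^\circ,\qquad s=\langle q,g\rangle,\qquad \delta^2=\sum_{j<k,\,j\ne l}|U_j-U_j^\circ|^2,$$
and define
$$e(U)=\Lambda\delta^2+|q|^2+4|U_k-g|^2+\sum_{j>k}|U_j|^2-3.$$
Consider the two points with $\delta=0$, $q=\pm g$, $U_k=(g\pm f)/2$, and all later rows zero. They lie in $\overline{\mathcal S}$ by (6) and (13). They have $s=\pm1$ and $e=0$, so property (ii) holds.

For property (i), let $U\in\mathcal S$. If $|q|\ge2$, then
$$e\ge|q|^2-3\ge(|q|-1)^2\ge(|s|-1)^2.$$
If $|q|\le2$, consider $\psi=\operatorname{dist}(g,\operatorname{row}Y_k(U))^2$ as a function on $L_1\times\dots\times L_{k-1}$. It takes values in $[0,1]$ and is smooth on the open set where $Y_k$ has rank $\rho$. By (13), this set contains the compact set $\{\delta=0,\ |q|\le2\}$.

By (14), there is thus a positive integer $C$, depending only on the type, such that
$$\psi\ge\frac1{1+s^2}-C\delta\qquad\text{whenever }|q|\le2.$$
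For small $\delta$ this follows from smoothness. For the remaining $\delta$, it suffices to make $C\delta\ge1$. Since $|U_k-g|^2\ge\psi$, inequality (12) gives
$$e\ge(|s|-1)^2+\Lambda\delta^2-4C\delta\ge(|s|-1)^2-4C^2/\Lambda.$$
Property (i) follows with $\Lambda=8C^2/\kappa$.

*Step 3: the game.* Let $\gamma=\Sigma g^T$. Then $s=(U_l-U^\circ_l)\gamma$, and $\gamma\gamma^T\preceq\Sigma$ by the Cauchy–Schwarz inequality. Lemma 10 constructs a game with potential (10) in polynomial time. Lemma 12 converts any $(\kappa/2)$-NE of this game into a locally maximal cut. ∎

**Remark 13.** The general reductions choose the second moments of $\xi^i$ and use random references. The next result shows that neither freedom is needed in the model of [10].

**Corollary 14.** *Fix rational scalars $A$, $B\ne0$ and $\sigma>0$. Consider agents with*
$$x_0^i=1,\qquad x^i_{t+1}=Ax^i_t+Bu^i_t+w^i_t,\qquad u^i_t=K^i_tx^i_t,\qquad t_f=2.$$
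*Let the noises be independent, with mean zero and variance $\sigma^2$. Let $d^i_1=0$, $d^i_2=1$ and $r_t=0$. Then computing an $\varepsilon$-NE is PLS-complete. Without the noise, it takes polynomial time.*

**Proof.** The last claim follows from Proposition 6 and Theorem 7, and membership in PLS follows from Appendix A. For hardness, put $s=(A+BK_0)/\sigma$ and $c=\sigma(A+BK_1)$. Direct computation gives
$$e_0:=\sigma^{-2}\mathbb E[x_1^2]+4\mathbb E[(x_2-1)^2]-4-4\sigma^2=s^2+4\big((cs-1)^2+c^2\big)-3.$$
The minimum over $c$ is the left side of (12). Thus $e_0\ge(|s|-1)^2$, and $e_0=0$ at $(s,c)=\pm(1,1/2)$.

Let $C>0$ be the larger value of $\mathbb E[u_0^2+u_1^2]$ at these two points, and let $\zeta=\kappa/(2C)$. Then
$$e=e_0+\zeta\big(\mathbb E[u_0^2+u_1^2]-C\big)$$
satisfies (i) and (ii). By independence, $\mathbb E[x_1^ix_1^j]=\sigma^2s_is_j$ for $i\ne j$. The weights
$$Q_0=0,\qquad Q_1=\sigma^{-2}(I+\kappa\omega/2),\qquad Q_2=4I,\qquad R_0=R_1=\zeta I$$
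therefore give the potential (10). Since $\kappa\Omega<2$, we have $Q_1\succ0$. Lemma 12 completes the reduction. ∎

This does not conflict with [16]. The policies there have an intercept, so an agent can set the mean of its action without amplifying its noise.

## 6 Conclusion

A rank condition on a single agent determines whether optimal linear policies for networks of such agents can be computed efficiently. When it holds, equilibrium trajectories are unique and can be learned independently at a linear rate. When it fails, minimizing the potential is NP-hard, and under sensor or actuator noise finding any approximate equilibrium is PLS-complete. The condition reduces to quadratic invariance under sensor noise, and it also covers noise-free memoryless state feedback with $\operatorname{rank}[A\ B]=n$.

Our classification of $\mathrm{OPT}$ is complete, while that of $\mathrm{NASH}$ leaves one case open. For types that are neither flat nor masked, such as noise-free state feedback with $B\neq 0$ and $\operatorname{rank}[A\ B]<n$, we have not determined the complexity of finding an arbitrary equilibrium. The PLS-hardness results also use tolerances that may be exponentially small in the input length. An analogous classification for stationary gains on an infinite horizon remains open.

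## Appendix A: Membership in PLS

We show that $\mathrm{NASH}(\tau)$ belongs to PLS for every fixed type. Call a quantity *exponentially bounded* if it is at most $2$ to a polynomial in the input length.

The definition of $F$ and its strong convexity in Section 4.1 did not use flatness. Its coefficients and $1/\mu$ are exponentially bounded. Hence so are the radius of the set $\{F\le F(0)\}$ and the Lipschitz constant of $F$ within distance $1$ of that set.

We first bound the gains that are needed. For $M\ge2$, let $\varrho(M)$ be the infimum of the radii $\varrho$ with the following property: every point of $\overline{\mathcal S}$ of norm at most $M$ lies at distance less than $1/M$ from $h(\{\|K\|\le\varrho\})$. This function is finite by compactness. It is nondecreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially [4, Section 2.6]. So $\varrho(M)<M^c$ for a constant $c$ depending only on the type.

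Now take a profile with $\Pi(K)\le\Pi(0)$. Minimizing $F(\cdot,U^{-i})$ over $\overline{\mathcal S}$ gives a point of $\{F\le F(0)\}$. Agent $i$ therefore has an $(\varepsilon/3)$-best response in a box of exponentially bounded size, and this box does not depend on the profile.

The agent's loss is a polynomial of fixed degree in a fixed number of gains. Such a polynomial can be minimized over the box within $\varepsilon/3$ in polynomial time [17]. Rounding to a fixed grid in the box, whose points have polynomial length, costs at most another $\varepsilon/3$. We can thus compute an $\varepsilon$-best response on the grid in polynomial time.

Define a local search problem whose feasible points are the grid profiles with $\Pi(K)\le\Pi(0)$. The initial point is $0$, and the cost is $\Pi$ multiplied by a common denominator. The neighbors of a profile are the feasible profiles in which one agent switches to its computed response. At a local optimum, none of these responses lowers $\Pi$, so the profile is an $\varepsilon$-NE. ∎
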